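# On the exceptional relaxation factors of the successive over-relaxation method

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a system $Ax=f$ with a symmetric positive definite, consistently ordered matrix be solved by the successive over-relaxation method. If $y\ne0$ is the initial error, the error after $k$ steps is $\mathcal L_\omega^k y$, where $\mathcal L_\omega$ is the iteration matrix and $\omega\in(0,2)$ is the relaxation factor. Fix any norm and let $k_\varepsilon(\omega)$ be the least $k$ with $\|\mathcal L_\omega^k y\|\le\varepsilon$.

Young [1] found the factor $\omega_b$ which minimizes the spectral radius of $\mathcal L_\omega$. Humhal [3] showed that, on a fixed finite set of factors and for small $\varepsilon$, the number $k_\varepsilon(\omega)$ does not increase to the left of $\omega_b$ and does not decrease to the right of it. To the left of $\omega_b$ he assumes that the coefficient $\eta_\omega$ of the dominant eigenvector of $\mathcal L_\omega$ in $y$ does not vanish.

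For one prescribed $\omega$ this assumption excludes only a hyperplane of vectors $y$. But the hyperplane turns with $\omega$ and sweeps out a set with interior points. Call $\omega\in(0,\omega_b)$ *exceptional* for $y$ if $\eta_\omega=0$. We ask how many initial vectors possess an exceptional factor, and by how much such a factor can beat $\omega_b$. The gain is measured by

$$G(y)=\lim_{\varepsilon\to0}\frac{k_\varepsilon(\omega_b)}{\min_{0<\omega<2}k_\varepsilon(\omega)} .\tag{1}$$

Sets of initial vectors are measured by their solid angle in the energy norm. Equivalently, $\mathsf P$ denotes probability when $y$ is a centred Gaussian vector with covariance $A^{-1}$. This choice is unaffected by rescaling the unknowns.

Suppose that $A$ has order at least 3 and that the largest eigenvalue $\mu$ of its Jacobi matrix is simple. Let $\nu$ be the next eigenvalue. We prove the following.

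a) An exceptional factor exists with probability at least $1/4$, and
$$\mathsf P(G>1)\ge\frac1{2\pi}\arccos\frac{1-\mu^2}{1-\mu\nu}.$$
Both bounds are exact for red–black orderings. For the five-point scheme on a square, the second bound tends to $0.153\ldots$ as the mesh is refined.

b) There is an explicit threshold $K_*(\mu)\in(2/\sqrt3,\,2)$. For $K<K_*(\mu)$ there are tridiagonal matrices with the given $\mu$ for which $\mathsf P(G\ge K)$ is arbitrarily close to 1. For $K\ge K_*(\mu)$, every matrix with the given $\mu$ has $\mathsf P(G\ge K)<1/6$.

c) As $\mu\to1$, the supremum of $\mathsf P(G\ge K)$ over all these matrices tends to $1$ if $K\le2/\sqrt3$, and to $\frac1{2\pi}\arcsin\frac1K$ if $K>2/\sqrt3$.

The dependence of $k_\varepsilon$ on $\omega$ was studied further, also numerically, by Humhal and Zítko [4]. Work on norms of the iteration matrix, such as [5] and [6], concerns the worst initial vector. Closest to our question is an observation of Khodak, Chow, Balcan and Talwalkar [7]. They note that a right-hand side which is an eigenvector belonging to a small eigenvalue of the residual iteration matrix gives fast convergence at an otherwise poor factor, and they set this case aside as atypical. We know of no earlier estimate of the proportion of vectors for which $\omega_b$ can be beaten.

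We use the formula of Kac [8] for the expected number of real zeros, in the form given by Edelman and Kostlan [9]. Lemma 4 is related to the principle of Gromov and Milman [10] that a spectral gap forces exponential concentration.

**2. Some properties of the dominant component.**

Write $A=D(I-L-U)$ with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. Put $B=L+U$ and

$$\mathcal L_\omega=(I-\omega L)^{-1}\big(\omega U+(1-\omega)I\big).$$

We call $A$ *admissible* if:

a) $A$ is real, symmetric and positive definite, of order $n\ge3$;

b) $A$ is consistently ordered, that is, there are integers $\gamma_1,\dots,\gamma_n$ (the levels) with $\gamma_i=\gamma_j+1$ whenever $i>j$ and $a_{ij}\ne0$;

c) the largest eigenvalue $\mu$ of $B$ is simple.

The ordering is *red–black* if two levels suffice. The spectrum of $B$ is symmetric about 0, so its second eigenvalue satisfies $0\le\nu<\mu<1$. Replacing $A$ by $D^{-1/2}AD^{-1/2}$ and $y$ by $D^{1/2}y$ changes none of the probabilities considered. We therefore assume $D=I$, so that $U=L^T$.

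We recall the spectrum of $\mathcal L_\omega$ from [1], [2]. A pair $\pm\mu_i\ne0$ of eigenvalues of $B$ contributes the squares of the two roots of

$$z^2-\omega\mu_i z+\omega-1=0,\tag{2}$$

and a zero eigenvalue contributes $1-\omega$. Define $\sigma>0$ by $\cosh\sigma=1/\mu$. Then $\omega_b-1=e^{-2\sigma}$, and for $\omega_b\le\omega\le2$ all eigenvalues have modulus $\omega-1$.

For $0<\omega<\omega_b$ there is a simple dominant eigenvalue $\lambda_1(\omega)=e^{-2s}$, where $s$ increases with $\omega$ from $0$ to $\sigma$. The largest modulus of the other eigenvalues, denoted by $\rho_\nu(\omega)$, is the square of the larger modulus of the roots of (2) with $\mu_i=\nu$.

It is convenient to use the variable $c=2/\omega-1$. Substituting $z=e^{-s}$ and $\mu_i=\mu$ in (2) gives

$$c=c(s)=\frac{\cosh s-\mu}{\sinh s}.\tag{3}$$

This function decreases on $(0,\sigma)$ from $\infty$ to $\tanh\sigma=\sqrt{1-\mu^2}$.

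The roots of (2) with $\mu_i=\nu$ lie in the disc $|z|\le e^{-t}$ if and only if $\omega-1\le e^{-2t}$ and the quadratic is nonnegative at $z=e^{-t}$. Hence, for $t>0$,

$$\rho_\nu(\omega)\le e^{-2t}\iff c\in J_t:=\Big[\tanh t,\ \frac{\cosh t-\nu}{\sinh t}\Big].\tag{4}$$

The interval $J_t$ is nonempty exactly when $\nu\cosh t\le1$.

Let $\rho(\omega,y)=\lim_k\|\mathcal L_\omega^ky\|^{1/k}$. This is the largest modulus of an eigenvalue whose spectral projection does not annihilate $y$.

**Lemma 1:** *For every $y\neq0$ the function $\rho(\cdot,y)$ attains its minimum $\rho_{\min}$ in $(0,2)$. The limit (1) exists and equals $\log\rho_{\min}/\log(\omega_b-1)$, which is read as $\infty$ if $\rho_{\min}=0$.*

*Proof:* Take $\omega_0\in[0,2]$ and $0<r<\rho(\omega_0,y)$ such that no eigenvalue of $\mathcal L_{\omega_0}$ has modulus $r$. Let $P_\omega$ be the spectral projection belonging to the annulus $r<|z|<2$. It is continuous near $\omega_0$, and $P_{\omega_0}y\ne0$. Integrating over the boundary of the annulus, we have

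$$P_\omega y=\frac1{2\pi i}\oint z^{-k}(zI-\mathcal L_\omega)^{-1}\mathcal L_\omega^ky\,dz .$$

Hence there is $C>0$ with $\|\mathcal L_\omega^ky\|\ge Cr^k$ for all $k$ and all $\omega$ near $\omega_0$.

Thus $\rho(\cdot,y)$ is lower semicontinuous on $[0,2]$. It equals 1 at the end points, so it attains its minimum inside. By compactness, for each $r\in(0,\rho_{\min})$ a bound $\|\mathcal L_\omega^ky\|\ge Cr^k$ holds on all of $[0,2]$. Using the minimizing factor for the opposite estimate, we get
$$\min_\omega k_\varepsilon(\omega)\sim\frac{\log\varepsilon}{\log\rho_{\min}}\qquad\text{if }\rho_{\min}>0.$$
If $\rho_{\min}=0$, the left side stays bounded. Finally, $k_\varepsilon(\omega_b)\sim\log\varepsilon/\log(\omega_b-1)$. ∎

Choose $v\ne0$ with $Bv=\mu v$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ and put

$$w_s=e^{s\Gamma}v,\qquad X(s)=w_s^TAy .\tag{5}$$

**Lemma 2:** *The factor corresponding to $s\in(0,\sigma)$ is exceptional for $y$ if and only if $X(s)=0$. Let $K>1$ and $t=K\sigma$. If $X$ vanishes at some $s\in(0,\sigma)$ with $c(s)\in J_t$, then $G(y)\ge K$. The converse holds for almost every $y$.*

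*Proof:* Consistent ordering gives Young's identities $Le^{s\Gamma}=e^{-s}e^{s\Gamma}L$ and $Ue^{s\Gamma}=e^{s}e^{s\Gamma}U$. Together with (2) they yield

$$\big(\omega L+(1-\omega)I\big)w_s=\lambda_1(I-\omega U)w_s .$$

Transposing, we see that $w_s^T(I-\omega L)$ is a left eigenvector of $\mathcal L_\omega$ for $\lambda_1$, and that
$$\omega\, w_s^TA=(1-\lambda_1)\,w_s^T(I-\omega L).$$
So $\eta_\omega$ is a nonzero multiple of $X(s)$.

By Lemma 1, $G(y)\ge K$ means that $\rho(\omega,y)\le e^{-2t}$ for some $\omega$. Since $e^{-2t}<\omega_b-1$, such an $\omega$ must be exceptional. At an exceptional factor we have $\rho(\omega,y)\le\rho_\nu(\omega)$. In view of (4), it remains to show that for almost every $y$ equality holds at all its exceptional factors.

Consider the set
$$E=\{(\omega,y):0<\omega<\omega_b,\ \rho(\omega,y)<\rho_\nu(\omega)\}.$$
For $r>0$, the inequality $\rho(\omega,y)<r$ says that $p(\mathcal L_\omega)y=0$ for some monic real polynomial $p$ of degree $n$ with all its zeros in $|z|<r$. By the Tarski–Seidenberg theorem, $E$ is semialgebraic.

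The fibre of $E$ over any $\omega$ is empty or is a subspace of dimension at most $n-2$, since both $\lambda_1$ and an eigenvalue of modulus $\rho_\nu(\omega)$ are excluded. Hence $E$ and its projection to the space of vectors $y$ have dimension at most $n-1$ (see [11]). This projection has measure zero. ∎

**Lemma 3:** *There is a positive, log-convex function $m$, a finite sum of exponentials, such that*

$$w_s^Tw_{s'}=m(s+s')\cosh\frac{s+s'}2,\qquad w_s^TBw_{s'}=\mu\,m(s+s')\cosh\frac{s-s'}2 .\tag{6}$$

*For a red–black ordering, $\log m$ is linear.*

*Proof:* Let $v^{(j)}$ be the part of $v$ supported on level $j$, and let $g_j=(v^{(j+1)})^TBv^{(j)}$. Since $B$ couples only adjacent levels,
$$\mu\,(v^{(j)})^Tv^{(j)}=g_{j-1}+g_j.$$
Summation over the levels gives (6) with

$$m(\tau)=\frac2\mu\sum_jg_j\,e^{(j+1/2)\tau}.$$

For $u=\sum_{i\le j}v^{(i)}$ we have
$$0\le u^T(\mu I-B)u=u^TB(v-u)=g_j.$$
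The $g_j$ are not all zero, so $m$ is positive and log-convex. With two levels only one of them is nonzero. ∎

Define $\varphi(s)$ by

$$\sqrt{1-\mu}\,\cosh\frac s2=\sqrt{\cosh s-\mu}\,\cos\varphi,\qquad \sqrt{1+\mu}\,\sinh\frac s2=\sqrt{\cosh s-\mu}\,\sin\varphi .$$

It increases from $0$ to $\pi/4$ on $(0,\sigma)$, and

$$\sin2\varphi(s)=\frac{\tanh\sigma}{c(s)},\qquad \varphi'(s)=\frac{\tanh\sigma}{2(\cosh s-\mu)} .\tag{7}$$

Under $\mathsf P$ the function $X$ is a centred Gaussian process with covariance $w_s^TAw_{s'}$. By (6) its correlation function is

$$\frac{m(s+s')}{\sqrt{m(2s)\,m(2s')}}\,\cos\big(\varphi(s)-\varphi(s')\big).\tag{8}$$

The first factor is at most 1. Two centred jointly Gaussian variables with correlation $r$ have opposite signs with probability $\frac1\pi\arccos r$. This bounds the probability of a zero from below.

For an upper bound we use [9, Theorem 3.1]. A finite linear combination of smooth functions with centred Gaussian coefficients, whose covariance $C(s,s')$ is positive on the diagonal, has on average
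$$\frac1\pi\int\big(\partial_s\partial_{s'}\log C\,\big|_{s'=s}\big)^{1/2}ds$$
zeros in the interval of integration. Therefore, for $0<s_1\le s_2<\sigma$,

$$\frac{\varphi(s_2)-\varphi(s_1)}\pi\le\mathsf P\big(X\text{ vanishes in }[s_1,s_2]\big)\le\frac1\pi\int_{s_1}^{s_2}\sqrt{\varphi'(s)^2+(\log m)''(2s)}\;ds .\tag{9}$$

For a red–black ordering the two bounds coincide. For other orderings the additional term is controlled by the gap between $\mu$ and $\nu$.

**Lemma 4:** *If $\nu\cosh s<\mu$, then*

$$(\log m)''(2s)\le\frac{\mu^2-\nu^2}{4(\mu-\nu\cosh s)^2}.$$

*Proof:* By (6),

$$Q(s,s'):=w_s^T(B-\nu I)w_{s'}=m(s+s')\Big(\mu\cosh\frac{s-s'}2-\nu\cosh\frac{s+s'}2\Big),$$

so $Q(s,s)>0$. The matrix $B-\nu I$ has only one positive eigenvalue, so it is not positive definite on any plane. Its Gram determinant on the vectors $w_s$ and $dw_s/ds$ is therefore nonpositive. Dividing this determinant by $Q(s,s)^2$ gives

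$$0\ge\partial_s\partial_{s'}\log Q\,\big|_{s'=s}=(\log m)''(2s)-\frac{\mu^2-\nu^2}{4(\mu-\nu\cosh s)^2}.\qquad∎$$

**3. The influence of the exceptional factors on the least number of iterations.**

**Theorem 1:** *Let $A$ be admissible. Then*

a) *an exceptional factor exists with probability at least $1/4$;*

b) *if $K>1$, $t=K\sigma$ and $\nu\cosh t\le1$, then*

$$\mathsf P(G\ge K)\ge\frac1{2\pi}\Big(\arcsin\frac{\tanh\sigma}{\tanh t}-\arcsin\frac{\tanh\sigma\,\sinh t}{\cosh t-\nu}\Big);$$

c) $\displaystyle \mathsf P(G>1)\ge\frac1{2\pi}\arccos\frac{1-\mu^2}{1-\mu\nu}>0.$

*For a red–black ordering all three bounds are attained.*

*Proof:* For a), let $s_1\to0$ and $s_2\to\sigma$ in (9). For b), apply (9) to the interval on which $c(s)\in J_t$, and use (7) and Lemma 2. For c), let $K$ decrease to 1 in b). For a red–black ordering (9) is an equality, and so are the three conclusions. ∎

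For the five-point scheme on the unit square with mesh size $h$ we have $\mu=\cos\pi h$ and $\nu=\frac12(\cos\pi h+\cos2\pi h)$. The bound in c), valid for every consistent ordering, tends to $\frac1{2\pi}\arccos\frac47=0.153\ldots$ as $h\to0$.

We now introduce the threshold. Let

$$\nu_*=\frac{\sqrt{1+8\mu^2}-1}2,\qquad \cosh t_*=\frac1{\nu_*},\qquad K_*(\mu)=\frac{t_*}\sigma ,\tag{10}$$

with $t_*>0$. Since $\nu_*(1+\nu_*)=2\mu^2$, for $t>0$ we have

$$\mu\cosh t\ge\cosh\frac t2\iff t\ge t_*,\tag{11}$$

with equality at $t_*$. Thus $\cosh t_*=\cosh\sigma\,\cosh(t_*/2)$.

From $\cosh t_*>\cosh^2(t_*/2)$ we get $t_*<2\sigma$. The function $\log\cosh\sqrt x$ is strictly concave and vanishes at 0, so
$$\cosh t_*<\cosh\frac{\sqrt3\,t_*}2\,\cosh\frac{t_*}2.$$
Hence $\sigma<\sqrt3\,t_*/2$. Taylor expansion of the same identity shows that $\sigma^2/t_*^2\to3/4$ as $\mu\to1$. Altogether,

$$\frac2{\sqrt3}<K_*(\mu)<2,\qquad \lim_{\mu\to1}K_*(\mu)=\frac2{\sqrt3}.\tag{12}$$

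**Theorem 2:** *Let $A$ be admissible and let $K\ge K_*(\mu)$. Then*

$$\mathsf P(G\ge K)\le\frac1{2\pi}\arcsin\frac{\sinh\sigma}{\sinh K\sigma}<\frac1{2\pi}\arcsin\frac1K<\frac16 .$$

*Proof:* The last two inequalities follow from $\sinh K\sigma>K\sinh\sigma$ and (12). To prove the first, put

$$t=K\sigma,\qquad \xi=1-\nu\cosh t,\qquad \alpha_0=\arcsin\frac{\sinh\sigma}{\sinh t}.$$

If $\xi\le0$, then $J_t$ contains at most one point, and the probability is zero by Lemma 2. Assume therefore that $0<\xi\le1$.

Let $[s_1,s_2]$ be the interval on which $c(s)\in J_t$, and put $a=t-s_2>0$. The equation $c(s_2)=\tanh t$ reads $\cosh a=\mu\cosh t$. By (11), $a\ge t/2$, that is, $s_2\le a$. Write

$$S=\sinh t,\qquad Z=\sinh a,\qquad \alpha=2\varphi(s_2),\qquad \beta=2\varphi(s_1),\qquad \theta=\frac{S^2}{S^2+\xi}.$$

From $a<t\le2a$ we obtain

$$Z\le S\le2Z\sqrt{1+Z^2}\le\tfrac23Z(3+4Z^2).\tag{13}$$

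From (4) and (7) we obtain

$$\sin\alpha=\sin\alpha_0\cosh a,\qquad \cos\alpha=Z/S,\qquad \sin\beta=\theta\sin\alpha .\tag{14}$$

We first estimate the integrand in (9). For $s\le s_2$ we have $\nu\cosh s\le\nu\cosh a=\mu(1-\xi)$. Also $\nu/\mu=(1-\xi)/\cosh a$. Lemma 4 therefore gives

$$(\log m)''(2s)\le\frac{Z^2+\xi(2-\xi)}{4\xi^2\cosh^2a}.$$

By (7), $\varphi'(s)\ge\varphi'(s_2)=\sin\alpha/(2\sinh s_2)$. Moreover,
$$S^2\sin^2\alpha=S^2-Z^2=\sinh s_2\,\sinh(s_2+2a).$$
As $\sinh x/\sinh(x+2a)$ increases with $x$, it follows that

$$\frac1{4\varphi'(s)^2}\le S^2\frac{\sinh s_2}{\sinh(s_2+2a)}\le S^2\frac{\sinh a}{\sinh3a}=\frac{S^2}{3+4Z^2}.$$

So the integrand is at most $M\varphi'(s)$, where $M\ge1$ is defined by

$$M^2=\frac H{\xi^2\cosh^2a},\qquad H=\xi^2(1+Z^2)+\frac{S^2\big(Z^2+\xi(2-\xi)\big)}{3+4Z^2}.$$

By Lemma 2 and (9),

$$\mathsf P(G\ge K)\le\frac{M(\alpha-\beta)}{2\pi}.\tag{15}$$

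Next we estimate $\alpha-\beta$. Put $R=(S^2+\xi)\cos\beta$. By (14) and (13),
$$R^2=\xi^2+2\xi S^2+S^2Z^2\ge(\xi+SZ)^2.$$
Hence

$$(R+SZ)^2\ge\xi^2+2\xi S^2+2\xi SZ+4S^2Z^2 .\tag{16}$$

Again by (14),

$$\sin(\alpha-\beta)=\frac{\sin^2\alpha-\sin^2\beta}{\sin(\alpha+\beta)}=\frac{\xi(1+\theta)\sin\alpha}{R+SZ}.$$

Consequently

$$M^2\sin^2(\alpha-\beta)=\frac{(1+\theta)^2H}{(R+SZ)^2}\,\sin^2\alpha_0 .\tag{17}$$

We bound the four terms of $(1+\theta)^2H$ separately. We use (13), the identity $\xi\theta=S^2(1-\theta)$, and the inequality $(1+\theta)^2\le\frac32\theta(1+\theta)+\frac98$. They give

$$\begin{aligned}
(1+\theta)^2\xi^2&=\xi^2+2\xi S^2-\xi S^2\theta(1+\theta),\\
(1+\theta)^2\xi^2Z^2&\le(\xi^2+2\xi S^2)Z^2\le\xi^2SZ+2S^2Z^2,\\
(1+\theta)^2\frac{S^2Z^2}{3+4Z^2}&\le\tfrac43S^2Z^2,\\
(1+\theta)^2\frac{\xi(2-\xi)S^2}{3+4Z^2}&\le\xi S^2\theta(1+\theta)+\xi(2-\xi)SZ .
\end{aligned}$$

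The right sides add up to $\xi^2+2\xi S^2+2\xi SZ+\frac{10}3S^2Z^2$. By (16) and (17), therefore, $\sin(\alpha-\beta)\le M^{-1}\sin\alpha_0$.

Since $0\le\alpha-\beta\le\pi/2$, $M\ge1$, and $\arcsin$ is convex on $[0,1]$, we conclude that $\alpha-\beta\le\alpha_0/M$. Substitution in (15) completes the proof. ∎

Below the threshold no bound smaller than 1 is possible. Fix $\mu\in(0,1)$ and put $q=e^{-t_*}$. For $\ell\ge3$ let $A_\ell=I-B_\ell$, where $B_\ell$ is the symmetric tridiagonal matrix of order $\ell+1$ with zero diagonal and off-diagonal entries

$$b_1=\frac\mu{\sqrt{1+q}},\qquad b_2=\dots=b_{\ell-1}=\frac{\nu_*}2,\qquad b_\ell=\mu\sqrt{\frac q{1+q}} .\tag{18}$$

**Theorem 3:** *The matrices $A_\ell$ are admissible, and the largest eigenvalue of $B_\ell$ is $\mu$. For every $K<K_*(\mu)$,*

$$\mathsf P(G\ge K)\to1\qquad(\ell\to\infty).$$

*The same limit holds if the initial error $y$, or the initial residual $A_\ell y$, is instead a standard Gaussian vector.*

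*Proof:* Number the unknowns $0,\dots,\ell$ and take $\gamma_i=i$. Put $\kappa=t_*/2$. Then $q=e^{-2\kappa}$ and $\cosh\kappa=\mu/\nu_*$. Also $\kappa<\sigma$ by (12), and $c(\kappa)=\tanh t_*$ by (3) and (11).

Let $d_0=q$, $d_\ell=q^\ell$, and $d_i=q^i+q^{i+1}$ for $0<i<\ell$. Then (18) says that $b_j=\mu q^j/\sqrt{d_{j-1}d_j}$. The positive vector with components $v_i=\sqrt{d_i}$ therefore satisfies $B_\ell v=\mu v$. By the Perron–Frobenius theorem, $\mu$ is the largest eigenvalue and is simple. So $A_\ell$ is admissible.

Delete the first row and column of $B_\ell$. Since $b_\ell^2=\nu_*^2(1+q)/4\le\nu_*^2/2$, the remaining nonnegative matrix maps $(1,\dots,1,1/\sqrt2)^T$ to a vector which is componentwise at most $\nu_*$ times it. Its spectral radius is thus at most $\nu_*$, and interlacing gives $\nu\le\nu_*$.

We may assume $K>1$. Let $t=K\sigma<t_*$. The function $(\cosh x-\nu_*)/\sinh x$ decreases on $(0,t_*]$ to the value $\tanh t_*$. Hence

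$$\tanh t<c(\kappa)<\frac{\cosh t-\nu_*}{\sinh t}\le\frac{\cosh t-\nu}{\sinh t}.$$

So there is $\delta_0\in(0,\kappa)$, independent of $\ell$, such that $c(s)\in J_t$ for all $s\in[\kappa-\delta_0,\kappa]$. By Lemma 2 it suffices to show that $X$ changes sign in this interval with probability tending to 1.

For the present matrices
$$m(\tau)=2e^{-\tau/2}\sum_{j=1}^\ell e^{(\tau-2\kappa)j}.$$
Let $s=\kappa-\delta$ and $s'=\kappa-\delta'$ with $\delta,\delta'>0$. By (6), the cosine of the Euclidean angle between $w_s$ and $w_{s'}$ tends, as $\ell\to\infty$, to

$$\frac{\cosh\frac{s+s'}2}{\sqrt{\cosh s\,\cosh s'}}\cdot\frac{\sqrt{(e^{2\delta}-1)(e^{2\delta'}-1)}}{e^{\delta+\delta'}-1}.$$

This expression tends to zero when $\delta'\to0$ with $\delta$ fixed. Given $N$, we can therefore choose successively points $s_1<\dots<s_N$ in $(\kappa-\delta_0,\kappa)$ such that, for all large $\ell$, the Gram matrix of the unit vectors $w_{s_i}/\|w_{s_i}\|_2$ has its eigenvalues in $[\frac12,2]$.

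For the three distributions in the theorem, $A_\ell y$ has covariance $A_\ell$, $A_\ell^2$ and $I$ respectively. In each case the eigenvalues lie in $[(1-\mu)^2,4]$. The variables $X_i=X(s_i)/\|w_{s_i}\|_2$ thus have a covariance matrix with eigenvalues in $[\frac12(1-\mu)^2,\,8]$.

Put $F=\frac1N\sum_i\max(X_i,0)$. Its mean is at least $(1-\mu)/(2\sqrt\pi)$. It is an $N^{-1/2}$-Lipschitz function of $(X_1,\dots,X_N)$, so the Gaussian Poincaré inequality bounds its variance by $8/N$. By Chebyshev's inequality, the probability that $F=0$ is at most $32\pi/\big(N(1-\mu)^2\big)$.

By symmetry, for all large $\ell$ the $X_i$ fail to take both signs with probability at most twice this number. As $N$ is arbitrary, the theorem follows. ∎

**Corollary:** *Let $\Pi_\mu(K)$ be the supremum of $\mathsf P(G\ge K)$ over the admissible matrices of all orders with largest Jacobi eigenvalue $\mu$. Then $\Pi_\mu(K)=1$ for $K<K_*(\mu)$, and $\Pi_\mu(K)<1/6$ for $K\ge K_*(\mu)$. Moreover,*

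$$\lim_{\mu\to1}\Pi_\mu(K)=\begin{cases}1,&K\le2/\sqrt3,\\[4pt] \dfrac1{2\pi}\arcsin\dfrac1K,&K>2/\sqrt3 .\end{cases}$$

*In particular, the constant $1/6$ cannot be lowered uniformly in $\mu$.*

*Proof:* Theorems 2 and 3, together with (12), give everything except the lower bound for $K>2/\sqrt3$. For this take the tridiagonal matrix $B$ of order 3 with zero diagonal and off-diagonal entries $\mu/\sqrt2$. It has $\nu=0$, and the bound of Theorem 1 b) tends to $\frac1{2\pi}\arcsin\frac1K$ as $\mu\to1$. ∎

**Remark.** With $V=\operatorname{diag}(v_i)$, the matrix $VA_\ell V$ is irreducible and strictly diagonally dominant. Under $\mathsf P$ it gives the same distribution of $G$ as $A_\ell$. The threshold is therefore sharp also for symmetric matrices satisfying the hypotheses of [3].

**4. Conclusion.** The condition $\eta_\omega\ne0$ holds almost surely at each single factor. Yet for every admissible matrix it fails somewhere in $(0,\omega_b)$ with probability at least $1/4$, and Young's factor is not the best one for a positive proportion of initial vectors. Theorems 2 and 3 determine the gain that suitable matrices allow for nearly all initial vectors. Any gain below $K_*(\mu)$ is possible in this sense, while the gain $K_*(\mu)$ is always reached by fewer than one vector in six.

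The gain is also seen by the stopping test based on $x_{k+1}-x_k$, which is the test considered in [3]. This difference is the error multiplied by the invertible matrix $\mathcal L_\omega-I$, so for each fixed $\omega$ it decays at the same rate as the error.

The gain requires a factor adapted to $y$. By (5), the exceptional factors can be found from the initial residual and the vector $v$. If a neighbourhood of them is removed from $(0,2)$, the compactness argument of Lemma 1 shows that no asymptotic gain remains. If $v>0$ and the nonzero initial residual has only one sign, then $X$ has no zeros and $G=1$.

Theorems 1 and 2 are proved only for the distribution associated with the energy norm. We have not determined the exact value of $\Pi_\mu(K)$ for fixed $\mu$ and $K\ge K_*(\mu)$.

**References**

[1] D. M. YOUNG: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. 76 (1954), 92–111.

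[2] R. S. VARGA: Matrix Iterative Analysis. Prentice-Hall, 1962.

[3] E. HUMHAL: A contribution to the successive over-relaxation method. Comment. Math. Univ. Carolinae 7 (1966), 237–247.

[4] E. HUMHAL, J. ZÍTKO: Poznámka k superrelaxační metodě. Aplikace matematiky 12 (1967), 161–170.

[5] D. R. KINCAID: Norms of the successive overrelaxation method. Math. Comp. 26 (1972), 345–357.

[6] A. HADJIDIMOS, P. STRATIS: Minimization of the spectral norm of the SOR operator in a mixed case. Electron. Trans. Numer. Anal. 28 (2007), 78–94.

[7] M. KHODAK, E. CHOW, M.-F. BALCAN, A. TALWALKAR: Learning to relax: setting solver parameters across a sequence of linear system instances. ICLR 2024; arXiv:2310.02246.

[8] M. KAC: On the average number of real roots of a random algebraic equation. Bull. Amer. Math. Soc. 49 (1943), 314–320.

[9] A. EDELMAN, E. KOSTLAN: How many zeros of a random polynomial are real? Bull. Amer. Math. Soc. 32 (1995), 1–37.

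[10] M. GROMOV, V. D. MILMAN: A topological application of the isoperimetric inequality. Amer. J. Math. 105 (1983), 843–854.

[11] J. BOCHNAK, M. COSTE, M.-F. ROY: Real Algebraic Geometry. Springer, 1998.
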